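\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\cN}{\mathcal N}
\newcommand{\TV}{{\rm TV}}
\newcommand{\Ko}{{\rm Ko}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Sharp Regularity Threshold\\ for the Second-Order Convolution Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

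\begin{abstract}
H\'ajek's convolution theorem only requires an estimator to be regular at each fixed value $h$ of the local parameter. Hirukawa, Taniguchi and Hallin recently gave a second-order version for estimators that have a stochastic expansion and an Edgeworth expansion. We ask over which window of values of $h$ second-order regularity must hold when no expansion of the estimator is assumed. For smooth one-parameter models with $T$ observations, Gaussian ARMA models included, the answer is $|h|\le\frac2\pi\sqrt{\log T}\,\log\log T$, and the constant $2/\pi$ is sharp. Above this threshold, the distribution of every second-order regular, asymptotically normal estimator, efficient or not, is within $o(T^{-1/2})$ of the convolution of the second-order efficient factor with a probability distribution. Below it, this fails in every such model, even for first-order efficient estimators. We also give two-sided bounds for the stability of H\'ajek's theorem in the Gaussian shift. On a fixed window, a regularity error $\eps$ yields, in the worst case, a convolution error of $\exp\{-\Theta(\log\eps^{-1}/\log\log\eps^{-1})\}$, which is larger than every power of $\eps$.
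\end{abstract}

\section{Introduction}

The convolution theorem of \citet{Hajek} and \citet{Inagaki}, extended by \citet{LeCam}, describes the limit distributions of regular estimators in locally asymptotically normal (LAN) models: each is a Gaussian distribution convolved with a residual one. The theorem assumes nothing about the form of the estimator. It also needs little regularity, since it is enough that the limit be the same for all values of the local parameter $h$ in some interval, however short; see \citet{DW} and Theorem~2 of \citet{JO}. Two of its proofs are relevant here. Bickel's proof, published in \citet{Roussas}, continues a characteristic function analytically to an imaginary value of $h$. The other proof averages over $h$ with an increasingly diffuse prior \citep{vdV,HK}.

Higher-order asymptotics has mostly been concerned with bounds on power, risk, and probability concentration \citep{Pfanzagl,AT,BCZ}. A second-order statement in convolution form was recently given by \citet{HTH}. They consider estimators that have a stochastic expansion in the first two log-likelihood derivatives, and whose error distribution has, for each fixed $h$, an Edgeworth expansion free of $h$. As in Bickel's proof, they then substitute an imaginary value for $h$.

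That substitution can be made in the explicit terms of an expansion. For an arbitrary estimator it has to be made in a remainder which is only known to be small for real $h$, and analytic continuation does not preserve orders of magnitude. This raises the question that we answer here: \emph{on how wide a window $|h|\le R_T$ must an arbitrary estimator be second-order regular for the second-order convolution theorem to hold?} Writing $c_T$ for the contiguity rate, we find a sharp threshold at
\begin{equation}\label{wT}
w_T\coloneqq\frac2\pi\sqrt{2\log c_T}\,\log\log c_T .
\end{equation}
When $c_T$ is of order $\sqrt T$, this is equivalent to $\frac2\pi\sqrt{\log T}\log\log T$. Above the threshold, both expansions can be dispensed with, and inefficient estimators are covered. Below it, the theorem is false, already in the Gaussian location model. We know of no earlier result showing that the width of the window matters, and of no earlier two-sided bound for the stability of H\'ajek's theorem.

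Our proof combines the two classical ones. We average over $h$ with a prior density that is analytic in a strip, and then shift the contour. The form of \eqref{wT} can be explained as follows. At precision $c_T^{-1}$, the Gaussian characteristic function is visible up to frequency $\tau=\sqrt{2\log c_T}$, so the strip must have half-width $\tau$. A bounded analytic function in that strip decays at best like $\exp(-e^{\pi|h|/2\tau})$, and this equals $c_T^{-1}$ at $|h|=w_T$. Damping factors of this kind go back to Carleman. The same exponent $\pi/2$ governs the loss of accuracy of analytic continuation along a strip \citep{Trefethen}. For the converse, we show that the loss is realized by actual estimators, which add to an efficient estimator a noise concentrated near a fine lattice whose position drifts with the data.

Section~\ref{s2} recalls H\'ajek's theorem and studies its stability in the Gaussian shift. Section~\ref{s3} introduces second-order regularity on a window and establishes the threshold in general models. Section~\ref{s4} treats i.i.d., ARMA, location, and regression models. The lemmas are proved in the Appendix.

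\section{H\'ajek's Convolution Theorem and its stability}\label{s2}

\subsection{Convolution and regularity}

Let $\PP_{\theta,T}$ be the distribution of $\boldsymbol X_T=(X_1,\ldots,X_T)^\top$, with $\theta$ in an open subset of $\R$. We fix $\theta$ and scale the contiguity rate $c_T\to\infty$ so that the limiting Fisher information at $\theta$ is one. For an estimator $\widehat\theta_T$, possibly randomized, put
\[
\PP_h\coloneqq\PP_{\theta+h/c_T,T},\qquad S\coloneqq c_T(\widehat\theta_T-\theta),\qquad L_h\coloneqq\mathcal L(S-h\mid\PP_h),
\]
and write $\E_h$ for expectation under $\PP_h$. Denote by $\cN$ the standard normal distribution, by $\phi$ its density, and by $H_j$ the $j$th Hermite polynomial. H\'ajek's theorem states that, under LAN, if $L_h$ converges weakly to the same distribution for every $h$, then this limit is $\cN*M$ for some probability distribution $M$, called the \emph{residual}.

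For a finite complex measure $\mu$ on $\R$, let $\|\mu\|_\TV\coloneqq|\mu|(\R)$ and $\|\mu\|_\Ko\coloneqq\sup_x|\mu(-\infty,x]|$. A statement involving $\|\cdot\|$ holds for either norm, the same one being used throughout. Integrable functions are identified with measures. We quantify the hypothesis and the conclusion of H\'ajek's theorem by
\[
\delta(R)\coloneqq\sup_{|h|\le R}\|L_h-L_0\|\qquad\text{and}\qquad\dist(L_0)\coloneqq\inf_M\|L_0-\cN*M\|,
\]
where $M$ ranges over probability distributions. Fourier transforms are $\widehat\mu(t)\coloneqq\int e^{itx}\dd\mu(x)$. The letters $c$ and $C$ denote positive constants that may change from line to line. With a small number $\eps>0$ we always associate
\[
\ell\coloneqq\log(1/\eps)\qquad\text{and}\qquad\tau\coloneqq\sqrt{2\ell}.
\]

\subsection{Stability in the Gaussian shift}

In this subsection, we observe a single variable $X$, which is $N(h,1)$ under $\PP_h$, and $S$ is any randomized estimator of $h$. Define the \emph{modulus of stability}
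\[
\omega(\eps,R)\coloneqq\sup\{\dist(L_0)\mid S\text{ satisfies }\delta(R)\le\eps\}.
\]

\begin{theorem}[Stability of the Convolution Theorem]\label{thmG}
\hfill
\begin{enumerate}
\item[(i)] There are absolute constants $c,C$ such that, for all small $\eps$ and all $R\ge1/\tau$,
\[
\frac{c\,\ell}{\log(2+\tau/R)}\le\log\frac1{\omega(\eps,R)}\le\frac{C\,\ell}{\log(2+\tau/R)} .
\]
\item[(ii)] For each $\eta\in(0,1)$ there is $C_\eta$ such that, for $\eps\le1/C_\eta$ and $R\ge C_\eta\tau$,
\[
\ell\,e^{-(\pi/2+\eta)R/\tau}-3\le\log\frac{\omega(\eps,R)}{\eps}\le\ell\,e^{-(\pi/2-\eta)R/\tau}+C_\eta .
\]
\end{enumerate}
\end{theorem}

There are thus three regimes. If $R=o(\tau)$, no power of $\eps$ bounds $\omega$. If $R$ is a large multiple of $\tau$, then $\omega$ lies between two powers of $\eps$ with exponents in $(0,1)$. The linear bound $\omega=O(\eps)$ sets in at $R\sim\frac2\pi\tau\log\ell$.

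The proof uses three lemmas, in which $\eps$ is small and $c_0>0$ is a small absolute constant.

\begin{lemma}\label{lemNarrow}
If $1/\tau\le R\le c_0\tau$, then $\omega(\eps,R)\le\exp\{-c\ell/\log(\tau/R)\}$.
\end{lemma}

\begin{lemma}\label{lemWide}
Let $\eta\in(0,1)$ and $\sigma\coloneqq(1+3\eta)\tau$. With constants depending only on $\eta$, every estimator satisfies, for all $A\ge1$ and $R>0$,
\[
\dist(L_0)\le Ce^{CA}\big\{\delta(R)+\eps+\exp(-cAe^{\pi R/2\sigma})\big\}.
\]
\end{lemma}

\begin{lemma}\label{lemEx}
Define $s\le\tau$ and $u>0$ in one of the following two ways.
\begin{enumerate}
\item[(a)] For $1/\tau\le R\le c_0\tau$, let $s^2\coloneqq100\,\ell/\log(\tau/R)$ and $u\coloneqq1/\ell$.
\item[(b)] For fixed $\vartheta\in(0,1/12]$, and $R>0$ such that
\[
A\coloneqq\vartheta\ell\exp\Big\{-\frac{\pi(R/\tau+4)}{2(1-2\vartheta)}\Big\}\ge100\log\ell,
\]
let $s^2/2\coloneqq(1-\vartheta)\ell-A/4$ and $u\coloneqq\eps^\vartheta/(2\ell)$, so that $ue^{-s^2/2}=\eps e^{A/4}/(2\ell)$.
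\end{enumerate}
Let $\xi$ be any variable independent of $X$ with values in $(2\pi/s)\mathbb Z\cap[-\ell,\ell]$. Then there is an estimator, equal to $X+\xi$ with probability at least $1-1/\ell$, such that
\begin{equation}\label{excess}
\delta_\TV(R)\le\eps/\ell,\qquad L_0\{|x|\ge\ell^3\}\le\eps^3,\qquad|\widehat L_0(s)|\ge(1+u)e^{-s^2/2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thmG}]
We begin with two observations. First, consider the estimator equal to $0$ with probability $\eps/2$ and to $X$ otherwise. It has $\delta(R)\le\eps$, and $L_0$ has an atom of mass $\eps/2$. Hence $\omega(\eps,R)\ge\eps/4$ for all $R$.

Second, for distributions $L$ and $L'$, integration by parts on $(-B,B]$ gives
\[
|\widehat L(s)-\widehat{L'}(s)|\le(4+2sB)\|L-L'\|_\Ko+2L\{|x|\ge B\}.
\]
Take $L'=\cN*M$ and $B=2\ell^3$. For $0<s\le\tau$ and small $\eps$, we obtain
\begin{equation}\label{detect}
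\ell^4\dist_\Ko(L)\ge|\widehat L(s)|-e^{-s^2/2}-2L\{|x|\ge2\ell^3\}.
\end{equation}

(i) Let $R\le c_0\tau$. One inequality is Lemma~\ref{lemNarrow}. For the other, Lemma~\ref{lemEx}(a) and \eqref{detect} give $\omega\ge\exp\{-51\ell/\log(\tau/R)\}$. For larger $R$, use $\eps/4\le\omega(\eps,R)\le\omega(\eps,c_0\tau)\le\eps^c$.

(ii) Apply Lemma~\ref{lemWide} with $\sigma$ so close to $\tau$ that $\pi\tau/2\sigma\ge(\pi-\eta)/2$, and with $A=1+c^{-1}\ell e^{-\pi R/2\sigma}$. This gives $\log(\omega/\eps)\le C+C\ell e^{-(\pi-\eta)R/2\tau}$, which implies the upper bound when $R/\tau$ is large.

For the lower bound, put $E\coloneqq\ell e^{-(\pi/2+\eta)R/\tau}$. If $E\le1$, the bound $\omega\ge\eps/4$ is enough. Otherwise, choose $\vartheta$ so small that the number $A$ of Lemma~\ref{lemEx}(b) satisfies $A\ge c\ell e^{-(\pi+\eta)R/2\tau}$. Then $A\ge8E$ for large $R/\tau$, and $E>1$ implies $A\ge c\ell^{\eta/(\pi+2\eta)}\ge100\log\ell$. The lemma and \eqref{detect} yield $\omega\ge\eps e^{A/8}\ge\eps e^E$.
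\end{proof}

\section{A second-order Convolution Theorem for arbitrary estimators}\label{s3}

We return to the general model. From now on $\eps\coloneqq c_T^{-1}$, so that $w_T=\frac2\pi\tau\log\ell$.

\subsection{A uniform approximation of log-likelihood ratios}

Suppose that the distributions $\PP_{\theta,T}$ have positive densities $p_{\theta,T}$, smooth in $\theta$. With $l_j\coloneqq\partial_\theta^j\log p_{\theta,T}(\boldsymbol X_T)$, put $Z_j\coloneqq\eps(l_j-\E_0l_j)$. As in \citet{HTH}, let $J$ and $K$ be the limits of ${\rm cum}(Z_1,Z_2)$ and $c_T\,{\rm cum}(Z_1,Z_1,Z_1)$ under $\PP_0$. Define
\[
b\coloneqq3J+K,\qquad\beta(h)\coloneqq\frac{h^2}2Z_2-\frac{h^3}6b,\qquad W\coloneqq Z_2-JZ_1 .
\]
The following assumptions concern the model only. The first is a version of Lemma~3.1 of \citet{HTH} that is uniform in $|h|\le\ell$. All three are verified in Section~\ref{s41} for i.i.d.\ and ARMA models.

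\begin{assumption}[Likelihood ratios]\label{A1}
There are events $G_T$ with $\sup_{|h|\le\ell}\PP_h(G_T^c)=O(\eps^{5/4})$ on which $|Z_1|\le2\ell$, $|Z_2|\le\eps^{-1/3}$, and
\[
\sup_{|h|\le\ell}\Big|\log\frac{\dd\PP_h}{\dd\PP_0}-hZ_1+\frac{h^2}2-\eps\beta(h)\Big|\le\eps^{5/4}.
\]
\end{assumption}

\begin{assumption}[Curvature]\label{A2}
Uniformly in $|h|\le\ell$, $\E_hW\to0$ and $\E_hW^2\to\gamma^2<\infty$.
\end{assumption}

\begin{assumption}[Central sequence]\label{A3}
For all $|h|\le\ell$ and $t\in\R$,
\[
\big|\E_he^{it(Z_1-h)}-e^{-t^2/2}\{1+\eps q(it,h)\}\big|\le C\eps^{5/4}(1+|t|)^5,
\]
where $q(z,h)\coloneqq Kz^3/6+Khz^2/2+(J+K)h^2z/2$.
\end{assumption}

Up to a positive factor, $\gamma\ge0$ is the statistical curvature of \citet{Efron}. It vanishes in one-parameter exponential families.

\subsection{Second-order regularity on a window}

For positive numbers $R_T$ and a probability distribution $M$, consider the class
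\[
\mathcal A^{(2)}(R_T,M)\coloneqq\Big\{\{\widehat\theta_T\}\ \Big|\ \delta(R_T)=o(c_T^{-1})\ \text{ and }\ L_0\stackrel{w}{\to}\cN*M\ \text{ as }T\to\infty\Big\}.
\]
We call its members \emph{second-order regular on the window $R_T$, with residual $M$}. As in \citet{HTH}, the error distribution is free of $h$ up to $o(c_T^{-1})$. As in H\'ajek's theorem, its shape is left unspecified.

The \emph{second-order efficient factor} is the signed measure $F_T$ with density $\phi\{1+\eps bH_3/6\}$, that is,
\[
\widehat F_T(t)=e^{-t^2/2}\Big\{1+\frac{3J+K}{6c_T}(it)^3\Big\}.
\]
This is the factor $\psi_\Gamma$ of \citet{HTH} without its bias term, which is a shift and can be moved to the residual. We say that an estimator \emph{satisfies the second-order convolution theorem} if
\[
d_T\coloneqq\inf_{M'}\|L_0-F_T*M'\|=o(c_T^{-1}),
\]
the infimum being over probability distributions.

\subsection{Main result}

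\begin{theorem}[The regularity threshold]\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold, let $\eta\in(0,1)$, and let $M$ be a probability distribution.
\begin{enumerate}
\item[(i)] Let $R_T\ge(1+\eta)w_T$. Suppose that $M$ is a point mass, or that its support has a finite accumulation point, or that $\gamma=0$. Then every member of $\mathcal A^{(2)}(R_T,M)$ has $d_T=o(c_T^{-1})$.
\item[(ii)] Let $R_T\le(1-\eta)w_T$. Then some member of $\mathcal A^{(2)}(R_T,M)$ has, for all large $T$,
\[
d_T\ge c_T^{-1}\exp\{(\log c_T)^{\eta/2}\}.
\]
\item[(iii)] Let $R_T=o(\sqrt{\log c_T})$. Then some member of $\mathcal A^{(2)}(R_T,M)$ has $c_T^{\,a}d_T\to\infty$ for every $a>0$.
\end{enumerate}
In (ii) and (iii), regularity holds in total variation and the lower bound in Kolmogorov norm.
\end{theorem}

The condition on $M$ in (i) holds for every asymptotically normal estimator, and for every residual that is not purely atomic. Example~\ref{exCurv} shows that it cannot be omitted. Parts (ii) and (iii) hold for every $M$, and in particular for first-order efficient estimators.

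Two further lemmas are needed. The first expands the distribution of an arbitrary estimator. The second turns the model into a slightly noisier Gaussian shift.

\begin{lemma}\label{lemExp}
Let Assumptions \ref{A1} and \ref{A2} hold and let $R_T\ge(1+\eta)w_T$. For any sequence of estimators, there are probability distributions $M_T$ and signed measures $\Xi_T$ such that
\begin{equation}\label{expansion}
\Big\|L_0-F_T*M_T-\frac\eps2\,\phi''*\Xi_T\Big\|\le C\delta(R_T)+o(\eps).
\end{equation}
Moreover, $\Xi_T(\R)\to0$, and $\int|f|\,\dd|\Xi_T|\le\{\gamma+o(1)\}\|f\|_{L^2(M_T)}$ uniformly in $f$.
\end{lemma}

\begin{lemma}\label{lemGauss}
Let Assumptions \ref{A1} and \ref{A3} hold, and put $\nu\coloneqq\eps^{1/28}$. There are randomized statistics $Y$ such that $\sup_{|h|\le\ell}\|\mathcal L(Y\mid\PP_h)-N(h,1+\nu)\|_\TV=o(\eps)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By \eqref{expansion}, $\cN*M_T\stackrel w\to\cN*M$. Comparing characteristic functions gives $M_T\stackrel w\to M$. Hence the measures $|\Xi_T|$ are bounded and tight, and it is enough to argue along a subsequence on which $\Xi_T$ converges weakly to some $\Xi$. This limit satisfies $\Xi(\R)=0$ and $|\int f\dd\Xi|\le\gamma\|f\|_{L^2(M)}$ for bounded continuous $f$. The functions $\phi''*\Xi_T$ converge to $\phi''*\Xi$ pointwise and boundedly, and so in $L^1$ by tightness. If $\gamma=0$ or $M$ is a point mass, then $\Xi=0$ and the claim follows.

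Suppose now that the support of $M$ has a finite accumulation point. Consider the linear space of functions $\phi*(vM)$, where $v$ is bounded and continuous with $\int v\,\dd M=0$. If $g\in L^\infty$ annihilates this space, then $\phi*g$ is constant on the support of $M$. Being analytic, it is constant everywhere, and so $g$ is constant. By the Hahn--Banach theorem, the space is dense among the $L^1$ functions with integral zero. Given $\alpha>0$, we can therefore choose $v$ with $\|\frac12\phi''*\Xi-\phi*(vM)\|_\TV\le\alpha$. For large $T$,
\[
M_T'\coloneqq\Big\{1+\eps\Big(v-\int v\,\dd M_T\Big)\Big\}M_T
\]
is a probability distribution, and $F_T*M_T'=F_T*M_T+\eps\,\phi*(vM)+o(\eps)$ in total variation. Thus $d_T\le\alpha\eps+o(\eps)$, where $\alpha$ is arbitrary.

(ii) and (iii). Enlarging the window, we may assume $R_T=(1-\eta)w_T$ in (ii) and $R_T\ge1$ in (iii). For (iii), use Lemma~\ref{lemEx}(a). For (ii), use Lemma~\ref{lemEx}(b) with $\vartheta<1/28$ so small that
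\[
A=c\,\ell^{\,1-(1-\eta)/(1-2\vartheta)}\ge\ell^{\,2\eta/3}\quad\text{for large }T.
\]
In both cases $s\to\infty$ and $\nu\ell=o(u)$. Obtain $\xi$ by rounding an $M$-distributed variable to $(2\pi/s)\mathbb Z$, and replacing the result by $0$ if it falls outside $[-\ell,\ell]$. Let $S^\circ(X)$ be the resulting estimator in the Gaussian shift, with error distributions $L_h^\circ$. Then $L_0^\circ\stackrel w\to\cN*M$.

With $Y$ from Lemma~\ref{lemGauss} and $\varsigma\coloneqq\sqrt{1+\nu}$, define $\widehat\theta_T$ by $S\coloneqq\varsigma S^\circ(Y/\varsigma)$. Uniformly in $|h|\le R_T$, the distribution $L_h$ is within $o(\eps)$, in total variation, of the image of $L^\circ_{h/\varsigma}$ under $x\mapsto\varsigma x$. By \eqref{excess}, the estimator belongs to $\mathcal A^{(2)}(R_T,M)$. Now apply \eqref{detect} at the frequency $s/\varsigma$. Since $e^{-s^2/2\varsigma^2}\le(1+2\nu\ell)e^{-s^2/2}$ and $\|F_T-\cN\|_\TV=O(\eps)$, we get
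\[
d_T\ge\dist_\Ko(L_0)-O(\eps)\ge\tfrac12\ell^{-4}ue^{-s^2/2}-O(\eps).
\]
The main term is $\eps e^{A/4}/(4\ell^5)$ in (ii), and $\frac12\ell^{-5}\eps^{50/\log(\tau/R_T)}=\eps^{o(1)}$ in (iii).
\end{proof}

\begin{remark}
The classes in (i) are not empty when $R_T\le\ell$: add to $Y$ an independent variable with distribution $M$. Parts (ii) and (iii) use only that $F_T$ is within $O(c_T^{-1})$ of $\cN$, so no other Edgeworth correction of the efficient factor would restore the theorem.
\end{remark}

\begin{remark}
Like H\'ajek's theorem, Theorem~\ref{main} is local at $\theta$. Its counterexamples break the inequality $|\widehat L(t)|\le e^{-t^2/2}$ at a frequency that tends to infinity, and we do not claim that they improve on maximum likelihood for bowl-shaped losses. The critical case $R_T/w_T\to1$ is not settled here.
\end{remark}

\section{Statistical applications}\label{s4}

\subsection{Independent observations and ARMA processes}\label{s41}

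We first reduce Assumptions \ref{A1}--\ref{A3} to moment conditions. Write $\widetilde O$ for a bound that holds up to a power of $\ell$, uniformly in $|h|\le\ell$. Let $V\coloneqq\eps^2\sup_{\theta'}|\partial^4_{\theta'}\log p_{\theta',T}(\boldsymbol X_T)|$, where $\theta'$ ranges over a fixed neighborhood of $\theta$. Suppose that
\begin{enumerate}
\item[(a)] under $\PP_h$, the first three cumulants of $Z_1$ are $h+\eps(J+K)h^2/2$, $1+\eps Kh$, and $\eps K$, up to $\widetilde O(\eps^2)$, and $\log\E_he^{itZ_1}$ differs from its cubic Taylor polynomial by $O(\eps^2t^4)$ for $|t|\le\eps^{-1/4}$;
\item[(b)] $\E_hW=\widetilde O(\eps)$, $\E_hW^2=\gamma^2+\widetilde O(\eps)$, and $\E_h(Z_2^4+Z_3^2+V^2)=\widetilde O(1)$;
\item[(c)] $\E_0l_1=0$, $\eps^2\E_0l_2=-1+O(\eps^2)$, and $\eps^2\E_0l_3=-b+O(\eps^2)$.
\end{enumerate}
Assumption~\ref{A2} is part of (b). Assumption~\ref{A3} follows from (a) by exponentiating when $|t|\le\eps^{-1/4}$, and is trivial for larger $|t|$. Integrating it against the Fourier transform of a smooth cutoff at scale $\ell$ gives $\PP_h(|Z_1-h|>\ell)=O(\eps^{5/4})$. By Taylor's formula and (c), the supremum in Assumption~\ref{A1} is at most $\widetilde O(\eps^2)(1+|Z_3|+V)$. By (b), it exceeds $\eps^{5/4}$ with probability $\widetilde O(\eps^{3/2})$, and $\PP_h(|Z_2|>\eps^{-1/3})=\widetilde O(\eps^{4/3})$. So Assumption~\ref{A1} holds as well.

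\begin{example}[Independent observations]\label{exIID}
Let the $X_t$ be i.i.d.\ with positive density $f_\theta$, four times continuously differentiable in $\theta$, and Fisher information $\Gamma>0$. Take $c_T=\sqrt{T\Gamma}$. Suppose that $|\partial^j_{\theta'}\log f_{\theta'}|\le H$ for $j=1,\ldots,4$ and $\theta'$ near $\theta$, where $\sup_{\theta'}\int H^4f_{\theta'}<\infty$. Then $|\partial_{\theta'}^jf_{\theta'}|\le C(1+H)^jf_{\theta'}$. Hence, if $|g|\le(1+H)^{4-j}$, the integral $\int gf_{\theta'}$ can be expanded under the integral sign with remainder $O(|\theta'-\theta|^j)$. The choice $g=1$ gives Bartlett's identities, and so (c). Products of log-likelihood derivatives give the cumulants in (a) and (b). The remaining bounds are the usual ones for i.i.d.\ sums with bounded fourth moments. No Cram\'er condition is needed, so lattice models are included.
\end{example}

\begin{example}[Gaussian ARMA$(p,q)$ models]
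Let $\theta$ be one parameter of a stationary and invertible Gaussian ARMA process, the others being specified, with asymptotic information $\Gamma>0$ and $c_T=\sqrt{T\Gamma}$. The covariance matrix $\Sigma_{\theta'}$ of $\boldsymbol X_T$, its inverse, and its derivatives are bounded in operator norm, uniformly in $T$ and in $\theta'$ near $\theta$. Thus $V\le C(1+|\boldsymbol X_T|^2/T)$, and each $l_j$ is a constant plus a quadratic form with bounded matrix. The joint cumulants of order $k$ of $l_1,l_2,l_3$ under $\PP_{\theta',T}$ are therefore at most $C^kk!\,T$, and their derivatives in $\theta'$ are $O(T)$. At $\theta'=\theta$, they are linear combinations of traces of products of matrices $(\partial_\theta^j\Sigma_\theta)\Sigma_\theta^{-1}$. Each such trace is $T$ times a constant plus $O(1)$ \citep{Taniguchi}. Conditions (a)--(c) follow from Bartlett's identities and Taylor's formula, because differentiating a cumulant in $\theta'$ appends the score to its arguments.
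\end{example}

In both examples, the threshold is $\frac2\pi\sqrt{\log T}\log\log T$. To first order it depends neither on the model nor on $\theta$, provided that $h$ is measured in standard errors.

\subsection{Higher orders, and the role of curvature}

\begin{example}[Gaussian location]
Let the $X_t$ be i.i.d.\ $N(\theta,1)$. By sufficiency, Theorem~\ref{thmG} applies at every precision. For each $k>0$, regularity up to $O(T^{-k/2})$ thus forces a convolution up to $O(T^{-k/2})$ above the threshold $\frac2\pi\sqrt{k\log T}\log\log T$, and does not force it below.

Regularity of higher order cannot make up for a narrow window. Apply Lemma~\ref{lemEx}(a) to $X=\sqrt T\,\bar X$, with $\xi=0$, $\ell=\log T\sqrt{\log\log T}$, and $R=(\log T)^{1/4}$. Draw the randomization from $X_1-X_2$, and use $\bar X$ itself whenever $|\bar X|>T^{-1/4}$. The resulting estimator is nonrandomized. At every $\theta$, it equals $\bar X$ with probability tending to one, and $\delta_\TV(R)=o(T^{-k})$ for every $k$. Yet, at $\theta=0$, \eqref{detect} gives
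\[
\dist_\Ko(L_0)\ge T^{-C/\sqrt{\log\log T}}.
\]
This estimator belongs to the class $\mathcal D$ of \citet{HTH}, with $Q=0$. It has no Edgeworth expansion, so it does not contradict their theorem. It shows that the Edgeworth form in their definition of second-order regularity is an essential hypothesis.
\end{example}

\begin{example}[Regression with a random design]\label{exCurv}
The term $\phi''*\Xi_T$ in \eqref{expansion} reflects the dependence of the conditional variance on the observed information, as in \citet{EH}. A discrete residual may be unable to absorb it. Observe i.i.d.\ pairs $(U_t,\theta U_t+e_t)$, where $e_t\sim\cN$ is independent of $U_t$, and $U_t^2$ equals $1/2$ or $3/2$ with equal probabilities. Example~\ref{exIID} applies, with $J=K=0$, $\gamma=1/2$, and $W=-T^{-1/2}\sum_t(U_t^2-1)$. Given the design, the scaled least squares error is $N(0,(1-\eps W)^{-1})$.

Add $\eps\mathbf 1\{W<0\}$ to the least squares estimator. Then $\delta(R)=0$ for every $R$, and $M$ is uniform on $\{0,1\}$. The function $f(r)\coloneqq r^4(r-1)^2e^{-r^2/4}$ equals $\phi*g$ for a Schwartz function $g$, as its Fourier transform shows. Since $f\ge0$, we have $\int g\,\dd(\cN*M')\ge0$ for every $M'$. On the other hand, $f(0)=f(1)=f''(0)=0$ and $f''(1)>0$, so
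\[
\int g\,\dd L_0=\frac\eps2f''(1)\,\E_0[W\mathbf 1\{W<0\}]+O(\eps^2)\le-c\eps .
\]
As $g'$ is integrable, $d_T\ge c\eps$ in Kolmogorov norm.
\end{example}

\begin{thebibliography}{99}
\bibitem[Akahira and Takeuchi(1981)]{AT} Akahira, M. and Takeuchi, K. (1981). \emph{Asymptotic Efficiency of Statistical Estimators}. Lecture Notes in Statistics 7. Springer.
\bibitem[Bickel et al.(1981)]{BCZ} Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On efficiency of first and second order. \emph{Internat. Statist. Rev.} 49, 169--175.
\bibitem[Droste and Wefelmeyer(1984)]{DW} Droste, W. and Wefelmeyer, W. (1984). On H\'ajek's convolution theorem. \emph{Statist. Decisions} 2, 131--144.
\bibitem[Efron(1975)]{Efron} Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.} 3, 1189--1242.
\bibitem[Efron and Hinkley(1978)]{EH} Efron, B. and Hinkley, D. V. (1978). Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. \emph{Biometrika} 65, 457--487.
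\bibitem[H\'ajek(1970)]{Hajek} H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.
\bibitem[Hirukawa et al.(2026)]{HTH} Hirukawa, J., Taniguchi, M. and Hallin, M. (2026). A second-order extension of H\'ajek's convolution theorem with statistical applications. arXiv:2609.32718.
\bibitem[Inagaki(1970)]{Inagaki} Inagaki, N. (1970). On the limiting distribution of a sequence of estimators with uniformity property. \emph{Ann. Inst. Statist. Math.} 22, 1--13.
\bibitem[Janssen and Ostrovski(2013)]{JO} Janssen, A. and Ostrovski, V. (2013). The convolution theorem of H\'ajek and Le Cam -- revisited. arXiv:1309.4984.
\bibitem[Le Cam(1972)]{LeCam} Le Cam, L. (1972). Limits of experiments. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1, 245--261.
\bibitem[Pfanzagl(1979)]{Pfanzagl} Pfanzagl, J. (1979). First order efficiency implies second order efficiency. In \emph{Contributions to Statistics: Jaroslav H\'ajek Memorial Volume}, 167--196. Academia, Prague.
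\bibitem[Roussas(1972)]{Roussas} Roussas, G. G. (1972). \emph{Contiguity of Probability Measures}. Cambridge University Press.
\bibitem[Taniguchi(1983)]{Taniguchi} Taniguchi, M. (1983). On the second order asymptotic efficiency of estimators of Gaussian ARMA processes. \emph{Ann. Statist.} 11, 157--169.
\bibitem[Trefethen(2020)]{Trefethen} Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60, 901--915. arXiv:1908.11097.
\bibitem[van den Heuvel and Klaassen(1999)]{HK} van den Heuvel, E. R. and Klaassen, C. A. J. (1999). Bayes convolution. \emph{Internat. Statist. Rev.} 67, 287--299.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\appendix
\section{Appendix: proofs of the lemmas}

For a function $g(t)=\widehat\mu(t)$, write $[g]\coloneqq\|\mu\|$ and $[g]_\TV\coloneqq\|\mu\|_\TV$. We use the standard inequalities
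\begin{equation}\label{mult}
[fg]\le[f]_\TV[g],\qquad[g]\le[g]_\TV\le C(\|g\|_{L^2}+\|g'\|_{L^2}),
\end{equation}
and the invariance of $[g]_\TV$ under affine changes of the variable $t$.

In the Gaussian shift, $\psi(t,z)\coloneqq\E_0\exp\{it(S-z)+zX-z^2/2\}$ is entire in $z$, and $\psi(t,h)=\widehat L_h(t)$ for real $h$. For real $h$ and $y$,
\begin{equation}\label{shift}
\psi(t,h-iy)=e^{-ty+y^2/2}\,\E_he^{it(S-h)-iy(X-h)} .
\end{equation}
As a function of $t$, the last expectation has $[\cdot]_\TV\le1$. For $y=t$, the right-hand side is $e^{-t^2/2}\E_he^{it(S-X)}$.

\begin{proof}[Proof of Lemma \ref{lemNarrow}]
Let $\delta(R)\le\eps$ and $M\coloneqq\mathcal L(S-X\mid\PP_0)$. Put
\[
\kappa\coloneqq\log(\tau/R),\qquad s^2\coloneqq c_1\ell/\kappa,\qquad N\coloneqq\lfloor c_2s^2\rfloor .
\]
The small constants $c_1,c_2\le1$ are chosen below, and the constants $C$ do not depend on them. For $c_0$ small enough, $\kappa$ is large and $1\le s/R\le e^\kappa$. Also $s\to\infty$ as $\eps\to0$, since $\kappa\le\log(2\ell)$. Fix a smooth $\chi_0$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\chi(t)\coloneqq\chi_0(t/s)$ and $\chi_N\coloneqq1-(1-\chi)^N$.

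\emph{High frequencies.} We use finite differences, as in Jackson's theorem. For $|h|\le R$, the translate of $L_0$ by $h$ is within $\eps$ of $\mathcal L(S\mid\PP_h)$. The $N$th derivative in $h$ of the latter has norm at most $\|\phi^{(N)}\|_\TV\le\sqrt{N!}$. Hence, for $|v_j|\le R/N$,
\[
\Big[\widehat L_0(t)\prod_{j=1}^N(1-e^{itv_j})\Big]\le\sqrt{N!}\prod_{j=1}^N|v_j|+2^N\eps .
\]
Let $n\coloneqq\lceil N/(sR)\rceil\le2e^\kappa$. Since $1-e^{itv}=(1-e^{itv/n})\sum_{k=0}^{n-1}e^{itkv/n}$, the left-hand side is at most $\sqrt{N!}\,s^{-N}+(2n)^N\eps$ whenever all $|v_j|\le1/s$. Averaging each $v_j$ over $[-1/s,1/s]$ turns the product into $\{1-\sinc(t/s)\}^N$, where $\sinc x\coloneqq(\sin x)/x$. The function $(1-\chi_0)/(1-\sinc)-1$ and its derivative are square-integrable. So \eqref{mult} gives
\[
[(1-\chi)^N\widehat L_0]\le(C\sqrt N/s)^N+(Ce^\kappa)^N\eps\le e^{-N}+\eps^{1/2}
\]
for small $c_1$ and $c_2$. The same bound holds for $\cN*M$, which is the error distribution of an estimator with $\delta(R)=0$.

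\emph{Low frequencies.} The map $z\mapsto f_z\coloneqq\chi_N\{\psi(\cdot,z)-\widehat L_0\}$ is entire for the norm $[\cdot]_\TV$. We have $[\chi_N]_\TV\le C^N$ and $\chi_N(t)=\chi_N(t)\chi_0(t/2s)$. By \eqref{mult} and \eqref{shift}, it follows that $[f_z]\le e^{Cs^2}$ for $|\im z|\le20s$. On $[-R,R]$, regularity gives $[f_z]\le e^{Cs^2}\eps$.

Define $\varrho$ by $R\sinh\varrho=5s$. Then $R\sinh(\varrho+1)\le20s$ and $\varrho+1\le2\kappa$. Apply the three-lines theorem to $w\mapsto f_{R\cosh w}$ on $0\le\re w\le\varrho+1$. The image of $0\le\re w\le\varrho$ contains the disc $|z|\le5s$, so $[f_z]\le e^{Cs^2}\eps^{1/(2\kappa)}$ on that disc. By \eqref{shift} and Cauchy's formula,
\[
\chi_N(t)\{e^{-t^2/2}\widehat M(t)-\widehat L_0(t)\}=f_{-it}(t)=\frac1{2\pi i}\oint_{|z|=5s}f_z(t)\,\frac{\chi_0(t/2s)}{z+it}\,\dd z .
\]
The last fraction has $[\cdot]_\TV\le C/s$. Altogether,
\[
\|L_0-\cN*M\|\le2e^{-N}+2\eps^{1/2}+C\exp\{(Cc_1-1/2)\ell/\kappa\},
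\]
which proves the lemma for small $c_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemWide}]
Let $p(z)$ be the multiple of $\exp\{-A\cosh(\pi z/2\sigma)\}$ that is a probability density on $\R$. Its normalizing factor is at most $Ce^{CA}/\tau$. Let $\chi(t)\coloneqq\chi_0(t/\tau)$, where $\chi_0$ is now smooth, equal to $1$ on $[-1-\eta,1+\eta]$, and equal to $0$ outside $[-1-2\eta,1+2\eta]$.

For $|y|\le(1+2\eta)\tau$, we have $\re\cosh\{\pi(h+iy)/2\sigma\}\ge ce^{\pi|h|/2\sigma}$. Rescaling $t$ by $\tau$ and using \eqref{mult}, we see that each of
\begin{equation}\label{pbounds}
|p(h+iy)|,\quad\tau|p'(h)|,\quad[\chi(t)p(h+it)]_\TV,\quad\tau^{-1}[\chi(t)(h+it)p(h+it)]_\TV
\end{equation}
is at most $\bar p(h)\coloneqq Ce^{CA}\tau^{-1}\exp(-cAe^{\pi|h|/2\sigma})$. Put
\begin{equation}\label{Delta}
\Delta\coloneqq\int\bar p(h)\,[\psi(\cdot,h)-\widehat L_0]\,\dd h .
\end{equation}
Splitting the integral at $|h|=R$ gives $\Delta\le Ce^{CA}\{\delta(R)+\exp(-cAe^{\pi R/2\sigma})\}$. The contour shifts below are justified by the decay of $p$ and by \eqref{shift}.

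\emph{Low frequencies.} For $t$ in the support of $\chi$, Cauchy's theorem gives $\int p(h+it)\,\dd h=1$ and
\begin{equation}\label{contour}
\int p(h)\psi(t,h-it)\,\dd h-\widehat L_0(t)=\int p(h+it)\{\psi(t,h)-\widehat L_0(t)\}\,\dd h .
\end{equation}
After multiplication by $\chi$, the right-hand side has norm at most $\Delta$. By \eqref{shift}, the integral on the left is $e^{-t^2/2}\widehat M(t)$, where $M\coloneqq\int p(h)\mathcal L(S-X\mid\PP_h)\,\dd h$ is a probability distribution.

\emph{High frequencies.} The function $\bar\psi(t)\coloneqq\int p(h)\psi(t,h)\,\dd h$ satisfies $[\bar\psi-\widehat L_0]\le\Delta$. Moving the contour to $\R\mp i\tau$ shows that $\bar\psi(t)=e^{\mp t\tau}g_\pm(t)$, with $[g_\pm]_\TV\le Ce^{CA}e^{\tau^2/2}$. By \eqref{mult},
\[
[\mathbf 1\{\pm t>0\}(1-\chi(t))e^{\mp t\tau}]_\TV\le C\tau e^{-(1+\eta)\tau^2}.
\]
Adding the contributions of the two half-lines, we obtain
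\begin{equation}\label{high}
[(1-\chi)\widehat L_0]\le C\Delta+Ce^{CA}\tau\eps^{1+2\eta}.
\end{equation}
Finally, \eqref{mult} gives
\begin{equation}\label{gausstail}
[(1-\chi(t))\,t^je^{-t^2/2}]_\TV=o(\eps)\qquad\text{for each fixed }j\ge0.
\end{equation}
Hence $\|L_0-\cN*M\|\le C\Delta+Ce^{CA}\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemEx}]
\emph{The estimator.} Let $m_0$ be the probability density proportional to $\prod_{j\ge1}\sinc^2(x/4j^2)$. Then $m_0(x)\le Ce^{-c|x|^{1/2}}$, and $\widehat m_0$ is smooth with support in $[-1,1]$. Put $m(r)\coloneqq m_0(r/s)/s$, so that $\widehat m$ is supported in $[-1/s,1/s]$. Take an integer $2\le n\le\lceil1/\eps\rceil$ and a complex function $k$ with $|k|\le1$ on $\R$; both are chosen below. Given $X=x$, draw $r$ from the density
\begin{equation}\label{fejer}
m(r)\Big\{1+2\re\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)k(x)^je^{-ijsr}\Big\}.
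\end{equation}
For $|k(x)|=1$, the expression in braces is Fej\'er's kernel, with values in $[0,n]$. It is harmonic in $k(x)$, so the same bounds hold for $|k(x)|\le1$. Moreover, \eqref{fejer} integrates to one because $\widehat m(js)=0$ for $j\ne0$. Let $S\coloneqq X+r$ with probability $1/\ell$, and $S\coloneqq X+\xi$ otherwise. Then $L_0\{|x|\ge\ell^3\}\le Cn\exp(-c\ell^{5/4})\le\eps^3$.

Put
\[
g_j(t,h)\coloneqq\int\phi(z)e^{itz}k(h+z)^j\,\dd z,\qquad\mathbb D_j\coloneqq\{t\in\mathbb C:|t-js|\le2/s\}.
\]
Under $\PP_h$, the distribution of $X+r-h$ is $\cN*m+2\re\sum_j(1-j/n)\mu_{j,h}$, where $\widehat\mu_{j,h}(t)=\widehat m(t-js)g_j(t,h)$. By \eqref{mult}, rescaling, and Cauchy's estimate for the derivative in $t$,
\begin{equation}\label{defect}
\delta_\TV(R)\le\frac C\ell\sum_{j=1}^{n-1}\ \sup_{|h|\le R,\ t\in\mathbb D_j}|g_j(t,h)-g_j(t,0)| .
\end{equation}
Since $e^{is\xi}=1$, we also have
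\begin{equation}\label{value}
\widehat L_0(s)=(1-\ell^{-1})e^{-s^2/2}+\ell^{-1}(1-n^{-1})g_1(s,0).
\end{equation}

\emph{Case (a).} Let $n\coloneqq2$, $N\coloneqq\lfloor s^2/20\rfloor$, $a\coloneqq10/s$, and
\[
B(w)\coloneqq\sum_{j=N+1}^{2N}\binom{2N}jw^j(1-w)^{2N-j}\eqqcolon\sum_{j=N+1}^{2N}b_jw^j .
\]
By the binomial theorem, $\sum|b_j|\le9^N$, and $|1-B(w)|\le(8|1-w|)^N$ when $|1-w|\le1$. Define
\[
k(x)\coloneqq4\sum_{j=N+1}^{2N}b_j\exp(-10j+j^2a^2/2-ijax).
\]
As $ja^2/2\le5$, we have $|k|\le4\cdot9^Ne^{-5N}\le1$. Gaussian integration gives
\[
g_1(t,h)=4e^{-t^2/2}B\big(e^{a(t-s-ih)}\big).
\]
Since $B(1)=1$, \eqref{value} becomes $\widehat L_0(s)=(1+1/\ell)e^{-s^2/2}$.

Let $\kappa\coloneqq\log(\tau/R)$, which is large when $c_0$ is small. Since $e^\kappa\le\tau^2$, we have $|a(t-s-ih)|\le10R/s+20/s^2\le C\kappa e^{-\kappa}$ for $t\in\mathbb D_1$ and $|h|\le R$. Also $N\ge4\ell/\kappa$. So \eqref{defect} is at most $C(e^{-\kappa/2})^N\le C\eps^2$.

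\emph{Case (b).} Since $A\le\vartheta\ell$, we have $(1-2\vartheta)\tau^2\le s^2\le\tau^2$. Let $n\coloneqq\lceil1/\eps\rceil$, $a\coloneqq\pi/(2s)$, $\lambda\coloneqq\eps^\vartheta$, and
\[
D\coloneqq\int_0^{\pi/2}e^{A\cos y}\,\dd y\ge e^{A/2},\qquad U(z)\coloneqq\frac1D\int_0^{az}e^{A\cosh w}\,\dd w,\qquad k(z)\coloneqq e^{-i\lambda U(z)} .
\]
The function $U$ is entire and real on $\R$, so $|k|=1$ on $\R$.

Let $|x|\le R+4\tau$. The definition of $A$ gives $Ae^{a|x|}\le\vartheta\ell$, and hence $\lambda|U'(x+iy)|\le a$. Next, $U(is)=i$, and $|e^{A\cosh w}|=1$ on the line $\im w=\pi/2$. Hence $|U(x+is)-i|\le a|x|/D\le\ell e^{-A/2}$. These two facts give
\begin{equation}\label{kbounds}
|k(x+iy)|\le e^{ay}\quad(y\ge0),\qquad|k(x+is)-e^\lambda|\le C\lambda\ell e^{-A/2}.
\end{equation}

Let $|h|\le R$ and $t\in\mathbb D_j$. In the integral defining $g_j$, replace $[-4\tau,4\tau]$ by the other three sides of the rectangle of height $s$ above it. At a point $z=x+iy$ of the new contour, the integrand has modulus at most
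\[
C\phi(x)e^{2|x|/s}\exp\{y^2/2-j(s-a)y\}.
\]
The real half-lines and the vertical sides thus contribute $O(\tau e^{-8\tau^2})=O(\eps^{15})$. For $j\ge2$, the top side contributes $O(e^{-3s^2/2})=O(\eps^{5/2})$, uniformly in $j$. For $j=1$, subtract the same contour integral with $k$ replaced by the constant $e^\lambda$. By \eqref{kbounds},
\[
|g_1(t,h)-e^{\lambda-t^2/2}|\le C\lambda\ell e^{-A/2}e^{-s^2/2}=C\ell\eps e^{-A/4},
\]
where the term $O(\eps^{15})$ has been absorbed. Hence \eqref{defect} is at most $C(\eps e^{-A/4}+\eps^{3/2})\le\eps/\ell$. The same estimate gives $(1-n^{-1})\re g_1(s,0)\ge(1+\lambda/2)e^{-s^2/2}$, and \eqref{value} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemExp}]
Take $p$, $\bar p$, and $\chi$ from the proof of Lemma~\ref{lemWide}, with $A=1$ and with $\eta/4$ in place of $\eta$. Any randomization is included in the sample space. Define $\dd{\rm Q}_h\coloneqq\mathbf 1_{G_T}e^{hZ_1-h^2/2}\dd\PP_0$ and
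\[
\psi(t,z)\coloneqq\E_0\big[\mathbf 1_{G_T}e^{it(S-z)+zZ_1-z^2/2}\{1+\eps\beta(z)\}\big].
\]
This function is entire in $z$, and \eqref{shift} is replaced by
\begin{equation}\label{shift2}
\psi(t,h-iy)=e^{-ty+y^2/2}\int e^{it(S-h)-iy(Z_1-h)}\{1+\eps\beta(h-iy)\}\,\dd{\rm Q}_h .
\end{equation}
The mass of ${\rm Q}_h$ is at most $e^{2\ell^2}$ for every real $h$. So $\psi$ grows at most polynomially in horizontal strips, and the contour shifts remain valid. Since $\bar p(\ell)\le C\exp(-ce^{c\sqrt\ell})$, the range $|h|>\ell$ contributes less than any power of $\eps$ to every integral below.

For $|h|\le\ell$, on $G_T$, the quantities $\eps\beta(h)$, $\eps\beta(h\pm i\tau)$, $\eps\beta'(h)$, $\eps\beta''(h)$, and $\eps W$ are all $O(\eps^{2/3}\ell^2)$. By Assumption~\ref{A1},
\begin{equation}\label{PQ}
\mathbf 1_{G_T}\dd\PP_h=\{1+\eps\beta(h)+O(\eps^{5/4})\}\,\dd{\rm Q}_h .
\end{equation}
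Hence $[\psi(\cdot,h)-\widehat L_h]_\TV=O(\eps^{5/4})$ for these $h$. As $e^{\pi R_T/2\sigma}/\ell\to\infty$, the quantity \eqref{Delta} satisfies $\Delta\le C\delta(R_T)+o(\eps)$.

Write $f\approx g$ when $[f-g]\le C\Delta+o(\eps)$. The proof of \eqref{high}, with \eqref{shift2} in place of \eqref{shift}, gives $\widehat L_0\approx\chi\widehat L_0$. Put $r\coloneqq S-Z_1$ and $\dd\Pi\coloneqq p(h)\,\dd h\,\dd{\rm Q}_h$. By \eqref{contour} and \eqref{shift2},
\begin{equation}\label{key}
\widehat L_0(t)\approx\chi(t)e^{-t^2/2}\int e^{itr}\Big\{1+\eps\beta(h)-it\,\eps\beta'(h)+\frac{(it)^2}2\eps\beta''(h)+\frac{(it)^3}6\eps b\Big\}\dd\Pi ,
\end{equation}
since the expression in braces is $1+\eps\beta(h-it)$.

We have $\beta''(h)=W+J(Z_1-h)+(J-b)h$, and we show that only $W$ matters. First, integration by parts in $h$ gives
\[
\int e^{itr}(Z_1-h)\,\dd\Pi=-\int p'(h)\int e^{itr}\dd{\rm Q}_h\,\dd h .
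\]
This has norm $O(1/\tau)$ by \eqref{pbounds}, so the term $J(Z_1-h)$ contributes $o(\eps)$ to \eqref{key}. Second, $\int(h+it)p(h+it)\,\dd h=\int hp(h)\,\dd h=0$ on the support of $\chi$. There, as in \eqref{contour},
\[
\int hp(h)\psi(t,h-it)\,\dd h=\int(h+it)p(h+it)\{\psi(t,h)-\widehat L_0(t)\}\,\dd h .
\]
With \eqref{pbounds} and \eqref{shift2}, this gives
\[
\Big[\chi(t)e^{-t^2/2}\int he^{itr}\dd\Pi\Big]\le\tau\Delta+O(\eps^{2/3}\ell^3).
\]
On the support of $\chi$, $t^2$ agrees with a function whose norm $[\cdot]_\TV$ is $O(\tau^2)$. So the term $(J-b)h$ contributes at most $C\eps\tau^3\Delta+o(\eps)$, and we may replace $\beta''(h)$ by $W$ in \eqref{key}.

Let $\Pi'$ be the probability measure proportional to $\mathbf 1\{|h|\le\ell\}\,p(h)\,\dd h\,\mathbf 1_{G_T}\dd\PP_h$. Its normalizing constant is $1+O(\eps^{5/4})$. By \eqref{PQ}, we may replace $\{1+\eps\beta(h)\}\dd\Pi$ by $\dd\Pi'$ in the first two terms of \eqref{key}, and $\dd\Pi$ by $\dd\Pi'$ in the other three. The total cost is $O(\eps^{5/4})+O(\eps^{4/3}\ell^4)$.

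Finally, put $r'\coloneqq r-\eps\beta'(h)$. Taylor's formula for translates of $\phi$ and its derivatives gives
\[
[e^{-t^2/2}(e^{-itv}-1+itv)]_\TV\le Cv^2,\qquad[t^je^{-t^2/2}(e^{-itv}-1)]_\TV\le C|v|\quad(j=2,3).
\]
Applying these with $v=\eps\beta'(h)$ costs another $O(\eps^{4/3}\ell^4)$. After removing $\chi$ by \eqref{gausstail}, we arrive at
\[
\widehat L_0(t)\approx e^{-t^2/2}\int e^{itr'}\Big\{1+\frac{(it)^3}6\eps b+\frac{(it)^2}2\eps W\Big\}\dd\Pi' .
\]
This is \eqref{expansion}, with $M_T$ and $\Xi_T$ the images of $\Pi'$ and $W\Pi'$ under $r'$. Assumptions \ref{A1} and \ref{A2} give $\int W\dd\Pi'\to0$ and $\int W^2\dd\Pi'\le\gamma^2+o(1)$. The statements about $\Xi_T$ follow by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemGauss}]
Let $\partial\coloneqq\dd/\dd x$ and
\[
\mathcal B\coloneqq\frac K6\partial^3+\frac K2(x-\partial)\partial^2+\frac{J+K}2(x-\partial)^2\partial\eqqcolon\sum_{j=1}^3b_j(x)\partial^j .
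\]
The $b_j$ are polynomials of degree at most two. Let $X\sim N(h,1)$ with $|h|\le\ell$. Stein's identity $\E\{Xg(X)-g'(X)\}=h\,\E g(X)$ shows that $\E\,\mathcal Bg(X)=\E\,q(\partial,h)g(X)$. By Assumption~\ref{A3} and Fourier inversion, every smooth $g$ supported in $[-3\ell,3\ell]$ therefore satisfies
\begin{equation}\label{smooth}
\E_hg(Z_1)=\E(1+\eps\mathcal B)g(X)+O\big(\eps^{5/4}\ell\max_{j\le7}\|g^{(j)}\|_\infty\big).
\end{equation}

Given $Z_1=x$, let $Y\coloneqq x+\sqrt\nu\,\zeta$, where the density of $\zeta$ is proportional to the positive part of
\[
\phi(z)\Big\{1-\eps\sum_{j=1}^3b_j(x)\nu^{-j/2}H_j(z)\Big\}.
\]
This function integrates to one. If $|x|\le3\ell$, it is positive for $|z|\le\eps^{-1/7}$, so it is within $O(\eps^2)$ of the density of $\zeta$ in $L^1$.

For measurable $f$ with $|f|\le1$, let $f_\nu\coloneqq f*N(0,\nu)$. Then $f_\nu^{(j)}(x)=\nu^{-j/2}\int f(x+\sqrt\nu z)H_j(z)\phi(z)\,\dd z$, and so
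\[
\E[f(Y)\mid Z_1=x]=(1-\eps\mathcal B)f_\nu(x)+O(\eps^2)\qquad\text{for }|x|\le3\ell .
\]
Let $g$ be $(1-\eps\mathcal B)f_\nu$ multiplied by a smooth cutoff that equals $1$ on $[-2\ell,2\ell]$ and is supported in $[-3\ell,3\ell]$. Then $g$ is bounded, and $\|g^{(j)}\|_\infty\le C\nu^{-7/2}=C\eps^{-1/8}$ for $j\le7$. The cutoff costs $O(\eps^{5/4})$ under $\PP_h$, by Assumption~\ref{A1}, and less than any power of $\eps$ under $N(h,1)$. Thus \eqref{smooth} yields
\[
\E_hf(Y)=\E(1-\eps^2\mathcal B^2)f_\nu(X)+O(\eps^{9/8}\ell)=\E f_\nu(X)+O(\eps^2\ell^4\nu^{-3})+O(\eps^{9/8}\ell),
\]
uniformly in $f$ and $|h|\le\ell$. Both errors are $o(\eps)$, and $\E f_\nu(X)$ is the integral of $f$ under $N(h,1+\nu)$.
\end{proof}

\end{document}
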